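# A polynomial gap between entropy and entropy-like functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csirmaz introduced entropy-like (EL) functions as a continuous model of multipartite secret sharing. He studied the least cost $\mathrm{OPT}(S)$ of an EL function whose partial derivatives drop by at least one across a given surface $S$. EL functions need only satisfy the Shannon inequalities. We ask what happens to the optimum when the function has to come from actual entropies.

The restricted optimum $\mathrm{OPT}^*(S)$ is finite for smooth level surfaces. It equals $\mathrm{OPT}(S)$ for hyperplanes and for convex or concave curves. In general, however, the two are polynomially far apart: in every dimension $n\ge3$, and for every $L\ge2$, there is a smooth surface with $\mathrm{OPT}(S)=O(L)$ and $\mathrm{OPT}^*(S)=\Omega(L^{1+n/300})$.

The separation carries over to perfect secret sharing. With only three groups of participants, the optimal information ratio can exceed the Shannon bound by a positive power of the number of participants.

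## I. Introduction

In an $n$-partite access structure, whether a set of participants is qualified depends only on how many members it has from each of $n$ groups. The optimal information ratio $\sigma$ is the infimum, over all schemes, of the largest share size divided by the secret size. The Shannon inequalities give a lower bound $\kappa\le\sigma$. To understand $\kappa$ for large groups, Csirmaz [1], continuing work with Matúš and Padró [2], replaced the entropy of the shares by a continuous *entropy-like* function of $n$ variables, and the access structure by a surface. He solved the resulting optimization problem for hyperplanes and for strictly convex or concave curves.

We ask whether actual entropies can achieve this optimum. Not every entropy-like function is a limit of entropies: Chen and Yeung [4] showed that the Zhang–Yeung inequality [3] already restricts polymatroids with two symmetric groups. But the optimization problem prescribes only the jumps along one surface. It is therefore not clear that the restriction costs anything, or that it can cost more than a constant factor in a fixed dimension.

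In the discrete setting, Beimel, Livne and Padró [5] used the Zhang–Yeung inequality to get a constant gap between $\sigma$ and $\kappa$ for the ports of the Vámos matroid. Kapre [6] found a structure with five groups which has $\sigma=1$, while its dual has $\sigma>1$. As reported in [6], Lasri [7] made the ratio of the dual grow polynomially. Since $\kappa$ is invariant under duality [8], this gives structures with $\kappa=1$ and polynomially large $\sigma$.

Such examples need an unbounded number of groups. Indeed, it follows from [2, Theorem 2.4] that an $n$-partite structure with $\kappa=1$ is a monotone formula in at most $3^n$ threshold conditions, so it has $\sigma\le3^n$. For a bounded number of groups we know of only constant gaps. We show that three groups suffice for a polynomial gap, and that the exponent grows at least linearly with the number of groups.

Blasiak, Kleinberg and Lubetzky [9] amplified gaps coming from information inequalities by taking products. Here the dimension has to stay fixed, so we use scale instead, and insert small copies of a surface into flat pieces of itself. The main step is to do this with almost no loss for entropy-like functions.

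Section II defines entropic functions and collects the tools. Section III defines the restricted problem, shows that the optimal values found in [1] do not change, and states the main result, Theorem 9. Its proof fills Section IV. Section V transfers it to access structures, and Section VI lists open problems.

## II. Entropy-like and entropic functions

Write $\mathbf 1=(1,\dots,1)$, $t(x)=x_1+\dots+x_n$ and $P=\min(t,0)$. The unit vectors are $e_i$. The partial derivatives of $f$ are $f_i$, the one-sided ones are $f_i^-$ and $f_i^+$, and the differences $f_i^--f_i^+$ are the *jumps* of $f$. A *box map* is a composition of a translation, a permutation of the coordinates and a positive diagonal map.

**Definition 1.** A continuous function is *DR* (has diminishing returns) if on every box in its domain it is submodular and concave in each variable. An *EL function* is a non-decreasing DR function on $\mathbb R^n_{\ge0}$ which vanishes at $0$.

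Equivalently, a continuous function is DR if all its second partial derivatives are non-positive as distributions. So the property is local. It is preserved by non-negative linear combinations, addition of affine functions, mollification and box maps. Concave functions of $t$ are DR. The one-sided derivatives of a DR function on a box are non-increasing in every variable, see [1, Claim 2]. In particular, for a smooth DR function $F$ the oscillation of $F_i$ on the box $[a,b]$ is $F_i(a)-F_i(b)$.

**Claim 2.** (a) *If $F,G$ are DR and $F-G$ is non-decreasing, then $\min(F,G)$ is DR.*

(b) *Let $E\subset\mathbb R$ be a locally finite union of points and closed intervals. Suppose that the slopes of a continuous function on $E^n$ in each coordinate direction are non-increasing in every variable. Then its multilinear interpolation is DR.*

*Proof.* Both facts are standard; for (a) compare [11].

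(a) Concavity is clear. Submodularity needs checking only when the minimum is attained by $F$ at $x$ and by $G$ at $y$. Then
$$F(x)+G(y)=F(x)+F(y)-(F-G)(y)\ge F(x\wedge y)+G(x\vee y).$$

(b) Interpolate in one variable at a time. The slopes in that variable are unchanged. The other slopes are interpolated linearly between their old values. ∎

**Definition 3.** An EL function $f$ is *entropic* if for all $a^1,\dots,a^m\in\mathbb R^n_{\ge0}$ the set function $I\mapsto f(\sum_{j\in I}a^j)$ is a limit of entropy functions of $m$ finite random variables.

The vectors $a^j$ represent disjoint sets of participants. Limits of entropy functions form a closed convex cone [14], so every locally uniform scaling limit of $n$-partite entropy functions is entropic.

For a function $\varphi$ on the grid $\{0,1,2\}^2$ put
$$Z(\varphi)=3(\varphi_{20}-\varphi_{10})+2(\varphi_{11}-\varphi_{01})-5(\varphi_{21}-\varphi_{11})+(\varphi_{11}-\varphi_{10})-(\varphi_{02}-\varphi_{01}).\tag{1}$$
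This vanishes on affine functions. After collecting terms, its positive coefficients add up to $11$, so
$$|Z(\varphi)|\le11(\max\varphi-\min\varphi).\tag{2}$$
Call a DR function $F$ on a box a *ZY function* if $Z(\varphi)\ge0$ whenever $\varphi_{jk}=F(z+ja\,e_i+kb\,e_l)$, where $i\ne l$, $a,b>0$, and the grid lies in the box. This class is also preserved by the four operations listed after Definition 1.

**Claim 4.** *Entropic functions are ZY functions.*

*Proof.* The Zhang–Yeung inequality [3] says that
$$2I(X;X')\le I(Y;Y')+I(Y;XX')+3I(X;X'|Y)+I(X;X'|Y').\tag{3}$$
By averaging, it remains true when all terms are conditioned on a fifth variable. Let that variable correspond to $z$, let $X,X'$ correspond to $ae_i$, and let $Y,Y'$ correspond to $be_l$. The right side minus the left side is then $Z(\varphi)$. ∎

**Claim 5.** *There is a smooth DR function $v$ on $\mathbb R^2$ with partial derivatives in $[\frac12,1]$ such that $v(0)=0$ and $\nabla v(0)=(1,1)$, and on the grid $\{0,1,2\}^2$ we have $0\le v\le3.1$ and $Z(v)\le-0.24$.*

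*Proof.* Start from the Vámos polymatroid
$$\omega_{0\bullet}=(0,2,4),\qquad\omega_{1\bullet}=(2,3,4),\qquad\omega_{2\bullet}=(3,4,4).$$
Its slopes lie in $[0,2]$ and are non-increasing, and $Z(\omega)=-1$. Interpolate it bilinearly, and extend it to the plane as $\omega(\bar x)+2\min(x_1,0)+2\min(x_2,0)$, where $\bar x$ is the point of $[0,2]^2$ nearest to $x$. The result is DR.

Convolve it with a smooth probability density supported in $(0,\varepsilon)^2$, divide by $4$, add $(x_1+x_2)/2$, and subtract the value at $0$. As $\varepsilon\to0$ we have $Z(v)\to-\frac14$ and $v(2,2)\to3$. ∎

Entropic functions will be constructed from subspaces. Call a pair $(f,u)$ of functions on the orthant *linear* if for all $a^1,\dots,a^m$ the table of their values at the points $\sum_{j\in I}a^j$ is a limit of positive multiples of tables
$$\big(\dim V_I,\ \dim(V_I\cap W)\big),\qquad V_I=\textstyle\sum_{j\in I}V_j .$$
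Here $V_1,\dots,V_m,W$ are subspaces of a finite-dimensional rational vector space. Direct sums show that linear pairs form a convex cone, and this cone is closed under pointwise limits. For $0\le k\le l$ put $u^{k,l}(s)=\min(s,l)-\min(s,k)$.

**Lemma 6.** (a) *If $(f,u)$ is linear and $C\ge0$, then $f-(u-C)_+$ is entropic, provided it is continuous.*

(b) *The pair $(\min(x_i,l),\,u^{k,l}(x_i))$ is linear.*

(c) *For a non-empty set $A$ of coordinates and $0\le k_i\le l$, the following pair is linear:*
$$\Big(\sum_{i\in A}\min(x_i,l)\prod_{j\in A\setminus\{i\}}(l-k_j),\ \ \prod_{i\in A}u^{k_i,l}(x_i)\Big).$$

*Proof.* (a) Take the quotient by a generic subspace $W'\subseteq W$ of codimension $c$, or by $W'=0$ if $c>\dim W$. This is the Higgs lift of matroid theory. The dimension of $V_I$ drops by $(\dim(V_I\cap W)-c)_+$. Rational ranks remain the same modulo a large prime, so they are multiples of entropies.

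(b) In $\mathbb Q^{\lfloor Nl\rfloor}$ let $V_j$ be spanned by $\lfloor Na^j_i\rfloor$ generic vectors, and let $W$ be generic of codimension $\lfloor Nk\rfloor$. Divide by $N$ and let $N\to\infty$.

(c) Take the arrangements $(V^i_j,W^i)$ from (b) for $i\in A$. Tensor the $i$-th one with all the other spaces $W^{i'}$, and form the direct sum. Let $W$ be the diagonal copy of $\bigotimes_iW^i$. Then $V_I\cap W\cong\bigotimes_i(V^i_I\cap W^i)$. Divide by $N^{|A|}$. ∎

## III. The optimization problem

An *s-surface* is a compact smooth hypersurface $S$ in the non-negative orthant which avoids $0$, bounds a downward closed set, and has an outer normal $\nu$ with positive coordinates. An EL function is *$S$-feasible* if all its jumps are at least $1$ at every point of $S$ with positive coordinates. Its *cost* is $\max_if_i^+(0)$.

**Definition 7.** $\mathrm{OPT}(S)$ is the infimum of the costs of $S$-feasible EL functions. $\mathrm{OPT}^*(S)$ is the same infimum over entropic functions.

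By [1, Theorem 7] and the definition,
$$\max_{x\in S}\max_{i,j}\frac{\nu_i(x)}{\nu_j(x)}\le\mathrm{OPT}(S)\le\mathrm{OPT}^*(S).\tag{4}$$

**Theorem 8.** (a) *If the s-surface $S$ is the zero set in the orthant of a $C^\infty$ function $g$ with positive partial derivatives, then $\mathrm{OPT}^*(S)<\infty$.*

(b) *If $S$ is linear, or if $n=2$ and $S$ is convex or concave, then both inequalities in (4) are equalities.*

*Proof.* (a) Let $S\subset[0,l)^n$. Choose $K$ so large that on $[0,l]^n$ we have $Kg_i\ge1$, and all derivatives of $e^{Kg}$ of order at most two in each variable are positive. Apply
$$\phi(s)=\phi(0)+\phi'(0)s+\int_0^l(s-k)_+\phi''(k)\,dk$$
in each variable. On the cube this writes $u=e^{Kg}-e^{Kg(0)}$ as an integral of the products in Lemma 6(c) with respect to a finite positive measure. So $u$ extends to the second member of a linear pair whose first member is $f=\sum c_i\min(x_i,l)$.

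Take $C=1-e^{Kg(0)}$. The entropic function $f-(u-C)_+$ has finite cost, and its jumps on $S$ are $Kg_i\ge1$.

(b) In these cases the number $\nu_i(x)/\min_j\nu_j(x)$, for $x\in S$, is a continuous monotone function $w^i(x_i)$ of $x_i$ alone. Put $u(x)=\sum_i\int_0^{x_i}w^i$, with $w^i=0$ beyond the projection of $S$. The gradient of $u$ is normal to $S$, so $u$ equals a constant $C>0$ on $S$.

For $0<\tau<\max w^i$ the set $\{w^i>\tau\}$ is an interval, say with endpoints $k$ and $l$. Integrate the corresponding pairs of Lemma 6(b) over $\tau$, and sum over $i$. (For a single group this mixture of ramp schemes is as in [10].) We get a linear pair $(f,u)$ with $f_i^+(0)=\max w^i$. The function $f-(u-C)_+$ has jumps at least $w^i\ge1$ on $S$, and its cost is the left side of (4). ∎

So every optimal value determined in [1] is attained by an entropic function. In general this is far from true.

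**Theorem 9.** *For every $n\ge3$ there are $c,C>0$ such that for every $L\ge2$ some s-surface $S\subset\mathbb R^n$ satisfies*
$$\mathrm{OPT}(S)\le CL\qquad\text{and}\qquad cL^{1+n/300}\le\mathrm{OPT}^*(S)<\infty .$$

## IV. Three and more dimensions

We first find nine points at which prescribed jumps are more expensive for ZY functions than for DR functions. We then place them on a compactly supported bump of the hyperplane $t=0$, keeping the surface flat near each point. Many such bumps force all derivatives of a ZY function to change by more than is necessary for a DR function. Repeating the construction inside the flat pieces multiplies the gain.

Fix $n\ge3$ and put
$$\theta=10^{-4}/n,\qquad\lambda=1-\theta,\qquad\eta=\theta/12 .$$
With $v$ from Claim 5, let $g^0(x)=v(x_1,x_2)+x_3+\dots+x_n$. The *marked points* are the nine zeros
$$q=(j,k,-v(j,k),0,\dots,0),\qquad j,k\in\{0,1,2\},$$
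of $g^0$. Put $J_q=\lambda\nabla g^0(q)$. The first two coordinates of $J_q$ lie in $[\lambda/2,\lambda]$, and the others equal $\lambda$. The origin is marked, and $J_0=\lambda\mathbf 1$.

The first lemma is a continuous analogue of the argument in [5].

**Lemma 10.** *There are weights $\alpha_i\ge\theta/2$ with sum $1$ such that the following holds. Let $F$ be a smooth ZY function on $D=[-5,5]^n$, and let $H_i$ be the oscillation of $F_i$ on $D$. Suppose that for every marked $q$ and every $i$, the oscillation of $F_i$ on $q+[-\theta,\theta]^n$ is at least $J_{q,i}$. Then*
$$\textstyle\sum_i\alpha_iH_i\ge1.0056 .\tag{5}$$

*Proof.* Subtract a linear function so that $0\le F_i\le H_i$, and put $\varepsilon=\theta\sum_iH_i$. By monotonicity of the derivatives, $F_i\ge J_{q,i}$ below $q-\theta\mathbf 1$, and $F_i\le H_i-J_{q,i}$ above $q+\theta\mathbf 1$. Shifting a segment by $\pm\theta\mathbf 1$ changes the increment of $F$ along it by at most $\varepsilon$.

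Let $\varphi_{jk}=F(j,k,-3.1,0,\dots,0)$ and $\psi_{jk}=F(j,k,0,\dots,0)$. Split the segment joining these two points at the marked point on it. The increment of $F$ on the lower part lies between $\lambda(3.1-v)-\varepsilon$ and $H_3(3.1-v)$. On the upper part it lies between $0$ and $(H_3-\lambda)v+\varepsilon$. Hence on the grid
$$\psi-\varphi=\lambda(3.1-v)+\xi,\qquad-\varepsilon\le\xi\le3.1(H_3-\lambda)+\varepsilon .$$

The grid of $\psi$ lies above the marked point $0$. So its increments in direction $i=1,2$ lie in $[0,H_i-\lambda+\varepsilon]$, and (1) gives
$$Z(\psi)\le5(H_1-\lambda)+(H_2-\lambda)+6\varepsilon .$$
Using (2) and $H_3\ge\lambda$, we get
$$0\le Z(\varphi)=Z(\psi)+\lambda Z(v)-Z(\xi)\le5(H_1-\lambda)+(H_2-\lambda)+35(H_3-\lambda)+28\varepsilon-0.24\lambda .$$
Thus $5H_1+H_2+35H_3+28\theta\sum_iH_i\ge41.24\lambda$. Divide by the total weight $41.0028$ and use $\lambda\ge0.9999$. ∎

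The next lemma shows that DR functions can meet the same requirements with all $H_i\le1$, and can return to $P$ afterwards.

**Lemma 11.** *There are a DR function $G$ and a smooth function $g$ on $\mathbb R^n$, and $0<c_0\le1$, such that*

(a) *$G-P$ and $g-t$ have compact support;*

(b) *all $g_i$ are positive, and all jumps of $G$ on $\{g=0\}$ are at least $c_0$;*

(c) *near each marked point $q$ we have $g(x)=J_q\cdot(x-q)$, and $G-\min(g,0)$ is DR.*

*Proof.* Put $\beta=\theta/6$, so that $(1-\beta)(1-2\beta)(1-3\beta)\ge\lambda$.

*Step 1: flattening.* Let $\ell^q$ be the affine function tangent to $g^0$ at $q$. Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. For small $\delta$ put
$$g^1=g^0+\sum_q\chi\Big(\frac{x-q}\delta\Big)(\ell^q-g^0).$$
The first derivatives of $g^1-g^0$ are $O(\delta)$. Its second derivatives are bounded by some $K$ independent of $\delta$.

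Let $\phi$ be a $C^1$ function with $\phi''=-K$ on the union of the intervals $|s-t(q)|\le n\delta$, with $\phi''=0$ elsewhere, and with $\phi'(+\infty)=0$. Then $0\le\phi'\le18nK\delta$. Both $\phi(t)$ and $g^1+\phi(t)$ are DR.

Fix $\delta$ so small that $g^1_i\ge0.4$ and the derivatives of $\min(g^1,0)+\phi(t)$ lie in $[0,1+\beta]$. By Claim 2(a),
$$f=(1-3\beta)\big(\min(g^1,0)+\phi(t)\big)+\beta t-C_1$$
is DR. Its derivatives lie in $[\beta,1-\beta]$. Choose $C_1$ so that $f\le P$ on $[-4,4]^n$.

*Step 2: periodic extension.* For large $R$ let $E=R\mathbb Z+[-4,4]$. For $x=Rk+y\in E^n$, with $k\in\mathbb Z^n$ and $y\in[-4,4]^n$, define
$$h(x)=\begin{cases}t(x)&\text{if }t(k)<0,\\ f(y)&\text{if }t(k)=0,\\ 0&\text{if }t(k)>0.\end{cases}$$
Inside the cubes the slopes of $h$ in direction $i$ are $1$, $f_i$ and $0$, respectively. Across the gap from cube $k$ to cube $k+e_i$ the slope is
$$1,\qquad1-\frac{(t-f)(y)}{R-8},\qquad\frac{-f(y)}{R-8},\qquad0$$
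for $t(k)\le-2$, $t(k)=-1$, $t(k)=0$ and $t(k)\ge1$, respectively. Here $y_i=-4$ in the second expression and $y_i=4$ in the third.

For large $R$ these two expressions lie in $[1-\beta,1]$ and $[0,\beta]$. They are non-increasing in $y$, since $t-f$ and $f$ are increasing. So all slopes are non-increasing in every variable. By Claim 2(b), $h$ extends to a DR function on $\mathbb R^n$ with derivatives in $[0,1]$. The difference $h-P$ is Lipschitz and bounded on $E^n$, so it is bounded.

*Step 3: the surface.* Put $g=t+\psi\cdot(\lambda g^1-t)$, where $0\le\psi\le1$ is smooth, has compact support, and equals $1$ on $[-4,4]^n$. Then
$$g_i=(1-\psi)+\psi\lambda g^1_i+\psi_i\cdot(\lambda g^1-t).$$
We have $|\lambda g^1-t|=O(|x|)$. If $\psi$ is a slowly varying function of $\log|x|$, then $|x||\nabla\psi|$ is as small as we wish. So we can arrange that $g_i\ge\frac13$.

*Step 4: compact support.* Let $U$ be an open ball around $0$ containing the support of $\psi$, and let $\rho$ exceed its radius. All second derivatives of $Q=|x|^2-2t^2$ are at most $-2$. Put $\tau=\beta/(12n\rho)$, and choose $\gamma>0$ so that $\gamma g_i\le\beta/2$ and $\gamma|g_{ij}|\le2\tau$ everywhere. Then $\tau Q+\gamma\min(g,0)$ is DR by Claim 2(a). Hence
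$$h^1=(1-2\beta)h+\beta t+\tau Q+\gamma\min(g,0)-C_2$$
is DR. On $|x|\le\rho$ we have $|\tau Q_i|\le\beta/2$, so the derivatives of $h^1$ lie in $[0,1]$ there.

Since $\tau,\gamma\le1$, we can fix $C_2$ independently of $\rho$ so that $h^1<P$ on $U$. On the sphere $|x|=\rho$ we have $g=t$ and $2\tau t^2+\gamma|t|\le\beta|t|$. Together with $(1-2\beta)P+\beta t=P+\beta|t|$ this gives
$$h^1-P\ge\frac{\beta\rho}{12n}-\sup|h-P|-C_2 .$$
Fix $\rho$ so large that the right side is positive.

Let $h^2=\min(h^1,0,t)$ on $|x|\le\rho$, and $h^2=P$ outside. Inside the ball $h^2$ is DR by two applications of Claim 2(a), and near the sphere it equals $P$. So it is DR everywhere. Finally, put
$$G=(1-\beta)h^2+\beta P .$$

Property (a) is clear. At a zero of $g$ in $U$ the jumps of $G$ are at least $(1-\beta)\gamma g_i$. At the other zeros $t=0$, so the jumps are at least $\beta$. This proves (b). Near a marked point, $g=\lambda\ell^q$, and $G$ is the sum of a DR function and $(1-\beta)(1-2\beta)(1-3\beta)\min(\ell^q,0)$. This proves (c). ∎

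Inequality (5) says only that some derivative has large oscillation, while iteration needs this for all of them. We therefore use many bumps, and the following quantity. For a smooth DR function $F$ on $B=[-1,1]^n$, let $O_i(F)$ be the oscillation of $F_i$ on $B$, and put
$$\mu(F)=\max\big\{\min_iO_i(F),\ \eta\max_iO_i(F)\big\}.$$
Let $\pi$ be the permutation $e_i\mapsto e_{i+2}$, with indices modulo $n$. Products and quotients of vectors are taken coordinatewise.

**Lemma 12.** *There are $G,g,c_0$ satisfying Lemma 11(a),(b), with both supports in the interior of $B$, a number $0<r<1$, and finitely many box maps*
$$T_k(y)=q_k+r\,\pi(y)/J_k$$
*with the following properties.*

(a) *Each $J_k$ is one of the vectors $J_q$. The boxes $T_k(B)$ are disjoint and lie in the interior of $B$.*

(b) *Near $T_k(B)$ we have $g=r\,t\circ T_k^{-1}$, and $G-\min(g,0)$ is DR.*

(c) *Every smooth ZY function $F$ on $B$ satisfies $\mu(F)\ge1.005\,\min_k\mu(r^{-1}F\circ T_k)$.*

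*Proof.* The statement is invariant under the rescaling $F(x)\mapsto F(bx)/b$ of all functions. So we may take $B$ to be any cube centered at $0$.

Choose $R\ge10$ so that the supports in Lemma 11 lie in $(-R/2,R/2)^n$. Let $M\ge10^4n^2/\eta$ be an integer. Consider the points $z$ with $t(z)=0$ and $z_1,\dots,z_{n-1}\in\{R,2R,\dots,MR\}$. Add to $P$ the translates of $G-P$ by all these points, and add to $t$ the translates of $g-t$. The supports are disjoint, so the resulting functions, again called $G$ and $g$, keep their properties.

Let $q_k$ run over all translates of the marked points, and let $J_k$ be the corresponding vectors. Put
$$\Pi=\{p:\ t(p)=0,\ 0\le p_i\le MR\text{ for }i<n\},\qquad s=nR .$$
Let the interior of $B$ contain $\Pi+[-s,s]^n$. For small $r$, properties (a) and (b) hold, and $T_k(B)\subset q_k+[-\theta,\theta]^n$.

To prove (c), we may assume that the minimum on its right side is $1$. We claim that (5) holds on every cube $z+D$. The derivatives of $r^{-1}F\circ T_k$ are the functions $F_i/J_{k,i}$, in some order. If for all nine maps belonging to $z$ all their oscillations are at least $1$, then Lemma 10 applies. Otherwise one of the oscillations is at least $1/\eta$. Then $H_i\ge\lambda/(2\eta)$ for some $i$, and $\alpha_iH_i>2$. This proves the claim.

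For $p\in\Pi$ the cube $p+[-s,s]^n$ contains some $z+D$. So the numbers $\Delta_i(p)=F_i(p-s\mathbf 1)-F_i(p+s\mathbf 1)$ satisfy $\sum_i\alpha_i\Delta_i(p)\ge1.0056$. Let $\bar\Delta_i$ be their averages over $\Pi$. We show that these averages are nearly equal.

Put $O=\max_iO_i(F)$, and subtract a linear function so that $0\le F_i\le O$. The function $F(p+s\mathbf 1)-F(p-s\mathbf 1)$ on $\Pi$ has values in $[0,2snO]$. Its derivative along $e_i-e_n$ is $\Delta_n-\Delta_i$. Integrating over $0\le p_i\le MR$ gives $|\bar\Delta_i-\bar\Delta_n|\le2n^2O/M$.

If $\eta O\ge1.005$, we are done. Otherwise, for every $l$,
$$O_l(F)\ge\bar\Delta_l\ge1.0056-4n^2O/M>1.005 .\qquad∎$$

We now iterate. Fix $L\ge2$. For a word $w=k_1\dots k_d$ of length $|w|=d$ put
$$T_w=T_{k_1}\circ\dots\circ T_{k_d},\qquad B_w=T_w(B),\qquad\ell^w=r^d\,t\circ T_w^{-1}.$$
The gradient of the affine function $\ell^w$ is
$$J_w=J_{k_1}\,\pi(J_{k_2})\cdots\pi^{d-1}(J_{k_d}).$$
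Because of the permutation, each coordinate of this product has at most $\lceil2d/n\rceil$ factors different from $\lambda$. Since $\lambda\ge2^{-0.1/n}$, we get $2^{-2.1d/n-1}\le J_{w,i}\le\lambda^d$.

Call $w$ *inner* if $\min_iJ_{w,i}>1/L$. Call $wk$ a *leaf* if $w$ is inner and $wk$ is not. Inner words and leaves form a finite tree rooted at the empty word. Every leaf $w$ satisfies
$$\frac1{3L}\le\min_iJ_{w,i}\le\frac1L,\qquad\frac n{2.1}\log_2\frac L2\le|w|\le1+\frac{\ln L}\theta .\tag{6}$$
Define
$$G^L=P+\sum_{w\text{ inner}}r^{|w|}(G-P)\circ T_w^{-1},\qquad g^L=t+\sum_{w\text{ inner}}r^{|w|}(g-t)\circ T_w^{-1}.$$

**Lemma 13.** (a) *The function $g^L$ is smooth and has positive partial derivatives. It equals $t$ outside $B$, and $\ell^w$ on $B_w$ for each leaf $w$.*

(b) *The function $G^L$ is DR, equals $P$ outside $B$, and has derivatives in $[0,1]$. Its jumps on $\{g^L=0\}$ are at least $c_0/L$.*

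(c) *Let $F$ be a smooth ZY function on $B$. If every $F_i$ has oscillation at least $\frac12$ on $B_w$ for every leaf $w$, then*
$$\max_iO_i(F)\ge\eta\,(L/2)^{1+n/300}.$$

*Proof.* (a), (b) Add the terms one at a time, parents before children. We claim that when the turn of $w$ comes, near $B_w$ the second sum equals $\ell^w$, and the first equals $\min(\ell^w,0)$ plus a DR remainder. This holds for the empty word.

After the terms of $w$ are added, the sums near $B_w$ are $r^{|w|}g\circ T_w^{-1}$, and $r^{|w|}G\circ T_w^{-1}$ plus the same remainder. Nothing changes outside a compact subset of the interior of $B_w$. So the first sum stays DR, and the second keeps positive derivatives. The jumps on the new zero set in $B_w$ are at least $c_0\min_iJ_{w,i}>c_0/L$. Lemma 12(b) gives the claim for the children of $w$. Boxes of incomparable words are disjoint, so their terms do not interfere.

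The derivatives of $G^L$ lie in $[0,1]$, because on each axis-parallel line it is concave and equals $P$ near both ends.

(c) For a leaf $w$, (6) gives $\mu(r^{-|w|}F\circ T_w)\ge\eta L/2$. Apply Lemma 12(c) at each inner word, working from the leaves to the root. We get $\mu(F)\ge1.005^d\,\eta L/2$, where $d$ is the least length of a leaf. Now use (6) and $(\log_21.005)/2.1>1/300$. ∎

*Proof of Theorem 9.* Let $S=\{x\ge0:\ g^L(x-2\cdot\mathbf 1)=0\}$. This is an s-surface, and outside $[1,3]^n$ it agrees with the simplex $t=2n$. The EL function
$$\frac L{c_0}\big(G^L(x-2\cdot\mathbf 1)+2n\big)$$
is $S$-feasible and has cost $L/c_0$.

Let $f$ be entropic and $S$-feasible, and let $F$ be a mollification of $f(x+2\cdot\mathbf 1)$. By Claim 4, $F$ is a ZY function on $B$. The center of each leaf box is a zero of $g^L$. So if the mollifier is narrow enough, every $F_i$ has oscillation at least $1$ on every leaf box. The values of $F_i$ lie between $0$ and the cost of $f$. By Lemma 13(c) this cost is at least $\eta(L/2)^{1+n/300}$. Finiteness follows from Theorem 8(a). ∎

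*Remark.* The same surfaces give the same separation for the second cost function of [1], namely $\sup f$. The EL function above has supremum $2nL/c_0$. In the other direction, $f_i^-(x)\le f(x)/x_i$, so near $[1,3]^n$ the derivatives of any EL function are at most $2\sup f$.

## V. Multipartite access structures

Let $\Gamma$ be an access structure, and let $\mathsf s$ denote the secret. For a polymatroid $h$ write $h(a|A)=h(A\cup\{a\})-h(A)$. It *realizes* $\Gamma$ if $h(\mathsf s|A)$ is $0$ for qualified sets $A$ and $1$ for all others. The Shannon bound $\kappa(\Gamma)$ is the infimum of the largest rank of a participant, taken over all such polymatroids. The optimal information ratio $\sigma(\Gamma)$ is the same infimum over multiples of entropy functions.

**Theorem 14.** *For every $n\ge3$ there are $c,C>0$ such that for every $L\ge2$ some $n$-partite access structure $\Gamma$ on at most $L^C$ participants satisfies*
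$$\kappa(\Gamma)\le CL\qquad\text{and}\qquad\sigma(\Gamma)\ge cL^{1+n/300}.$$
*In particular, there are $\gamma>0$ and tripartite structures on $m\to\infty$ participants with $\sigma/\kappa\ge m^\gamma$.*

*Proof.* Let $\varepsilon$ be the least value of $r^{|w|}$ over the leaves. By (6), $1/\varepsilon\le L^{O(1)}$. Every leaf box contains the cube of radius $\varepsilon$ around its center. Put $N=\lceil C'L/\varepsilon^2\rceil$, where $C'$ is large in terms of $n$.

Take $n$ groups of $2nN$ participants each. The *type* of a set is the vector $p$ counting its members in each group. Call any $p\in\mathbb R^n$ qualified if $g^L(p/N-2\cdot\mathbf 1)\ge0$. Let $\Gamma$ consist of the sets of qualified type.

*The upper bound.* The function $\Phi(p)=(NL/c_0)\,G^L(p/N-2\cdot\mathbf 1)$ is DR and has derivatives in $[0,L/c_0]$. Its jumps on the boundary of the qualified region are at least $1$. Put
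$$\delta_{ij}(p)=\Phi(p+e_i)+\Phi(p+e_j)-\Phi(p)-\Phi(p+e_i+e_j)\ge0 .$$
We claim that if $p$ is unqualified, while $p+e_i$ and $p+e_j$ are qualified, then
$$\delta_{ij}(p)+\delta_{ij}(p-e_i)\ge1 .\tag{7}$$
There are three cases.

- Let $i=j$. The left side is the slope of $\Phi$ on $[p-e_i,p]$ minus its slope on $[p+e_i,p+2e_i]$. There is a jump between these segments.
- Let $i\ne j$ and let $p-e_i+e_j$ be qualified. For each $\tau\in[0,1]$ the segment from $p-\tau e_i$ to $p-\tau e_i+e_j$ meets the boundary, so $\Phi_i$ drops by at least $1$ along it. Integrating over $\tau$ gives $\delta_{ij}(p-e_i)\ge1$.
- Let $i\ne j$ and let $p-e_i+e_j$ be unqualified. Now the segment from $p-e_i+\tau e_j$ to $p+e_i+\tau e_j$ meets the boundary. Integrating the drop of $\Phi_j$ gives (7).

For a set $A$ of type $p$ define
$$h(A)=\sum_{e\in\{0,e_1,\dots,e_n\}}\big(\Phi(p-e)-\Phi(-e)\big),$$
and define $h(\mathsf s|A)$ as $\Gamma$ requires. It is enough to check submodularity for the addition of two elements to a set. All cases are immediate except one: participants $a,b$ are added to $A\cup\{\mathsf s\}$, where $A$ is unqualified and both $A\cup\{a\}$ and $A\cup\{b\}$ are qualified. This case follows from (7).

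A submodular function is monotone if deleting one element from the ground set never increases it. This holds here, as no single participant is indispensable. Thus $h$ realizes $\Gamma$, and $\kappa(\Gamma)\le(n+1)L/c_0$.

*The lower bound.* Let $h$ be a multiple of an entropy function which realizes $\Gamma$. Give the participants independent labels, uniform in $[-2,2n-2]$. For $x\in B$ let $A(x)$ contain, from each group $i$, the members with label at most $x_i$. Its expected type is $N(x+2\cdot\mathbf 1)$.

The function $F(x)=\mathbb E\,h(A(x))/N$ is a polynomial. Its derivative $F_i(x)$ is the average of $\mathbb E\,h(a\,|\,A(x)\setminus\{a\})$ over the members $a$ of group $i$. Hence $F$ is DR and $0\le F_i\le\max_ah(a)$.

It is also a ZY function. For fixed labels, apply (3) conditioned on the shares of $A(z)$. Take as $X,X'$ the shares from group $i$ with labels in two consecutive intervals of equal length starting at $z_i$, and take $Y,Y'$ from group $l$ in the same way. Exchanging two intervals of equal length preserves the distribution of the labels. So taking expectations gives $Z\ge0$.

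Fix a leaf $w$, let $q$ be the center of $B_w$, and fix $i$. Round $N(q+2\cdot\mathbf 1)$ to a lattice point. There $|N\ell^w(p/N-2\cdot\mathbf 1)|\le n$, and by (6) a step in direction $i$ changes this affine function by at least $1/(3L)$. So there is an unqualified type $p$ within distance $O(L)$ of $N(q+2\cdot\mathbf 1)$ such that $p+e_i$ is qualified. For large $C'$ this distance is less than $N\varepsilon/2$, so the steps do not leave the leaf box.

Let $A^\pm=A(q\pm\varepsilon\mathbf 1)$. The coordinates of their types have variance at most $2nN$. By Chebyshev's inequality, with probability at least $\frac12$ the type of $A^-$ is at most $p$ and the type of $A^+$ is at least $p+2e_i$.

On this event, for each $a$ in group $i$ choose a set $A$ of type $p$ with $A^-\setminus\{a\}\subseteq A\subseteq A^+\setminus\{a\}$. The set $A$ is unqualified, while $A\cup\{a\}$ and $A^+\setminus\{a\}$ are qualified. Therefore
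$$h(a\,|\,A^-\setminus\{a\})\ge h(a|A)=1+h(a\,|\,A\cup\{\mathsf s\})\ge1+h(a\,|\,A^+\setminus\{a\}).$$
Outside the event the same inequality holds without the $1$. So $F_i$ has oscillation at least $\frac12$ on $B_w$. Lemma 13(c) now gives $\max_ah(a)\ge\eta(L/2)^{1+n/300}$. ∎

## VI. Conclusion

Entropy-like functions give the true entropic cost for hyperplanes and for convex or concave curves. From dimension three on they can miss it by a polynomial factor. Moreover, no bound $\mathrm{OPT}^*\le C_n\,\mathrm{OPT}^{\,e}$ holds with an exponent $e$ independent of $n$. The same is true for $\sigma$ and $\kappa$ of $n$-partite access structures.

Theorem 14 compares $\sigma$ with $\kappa$. It does not improve the lower bound on $\sigma$ which is linear in the number of participants [12]; the Zhang–Yeung inequality cannot give a superlinear one [13].

Our construction uses two coordinates for the function $v$, and a third to place its grid on a surface. This leaves the plane open.

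**Problem 1.** Is $\mathrm{OPT}^*(S)=\mathrm{OPT}(S)$ for every s-surface in dimension two?

We made no attempt to optimize the constant $300$.

**Problem 2.** Determine the supremum of the exponents which can replace $1+n/300$ in Theorem 9. Does it grow faster than linearly in $n$?

## References

[1] L. Csirmaz, An optimization problem for continuous submodular functions, arXiv:2009.12574.

[2] L. Csirmaz, F. Matúš and C. Padró, Bipartite secret sharing and staircases, arXiv:2103.04904.

[3] Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inform. Theory* 44 (1998), 1440–1452.

[4] Q. Chen and R. W. Yeung, Partition-symmetrical entropy functions, arXiv:1407.7405.

[5] A. Beimel, N. Livne and C. Padró, Matroids can be far from ideal secret sharing, *TCC 2008*.

[6] S. Kapre, Duality can increase the complexity of perfect secret sharing, arXiv:2612.42440.

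[7] O. Lasri, Complexity and duality of perfect secret-sharing schemes, preprint, December 2026 (as cited in [6]).

[8] J. Martí-Farré and C. Padró, On secret sharing schemes, matroids and polymatroids, *TCC 2007*.

[9] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, *FOCS 2011*.

[10] O. Farràs, T. B. Hansen, T. Kaced and C. Padró, On the information ratio of non-perfect secret sharing schemes, IACR ePrint 2014/124.

[11] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, 1983.

[12] C. Williamson, Secret sharing at the Shannon ceiling, arXiv:2608.17047.

[13] A. Beimel and I. Orlov, Secret sharing and non-Shannon information inequalities, *TCC 2009*.

[14] R. W. Yeung, *Information Theory and Network Coding*, Springer, 2008.
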